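# Near-Exact Safe Dispatch Sets for Any Number of Generators on a Fixed Number of Buses

Claude

*Autonomous unpublished manuscript*

***Abstract*—A dispatch is safe if some causal algorithm can continue from it and balance every net-demand sequence in an uncertainty set. Zhao et al. computed the safe dispatch set exactly for one bus with one slow and one fast generator. For larger systems they gave a subset, with no bound on what is lost. We treat any number of ramp-limited generators with time-invariant limits, on any DC network with a fixed number of buses, under the same uncertainty model. For each fixed $\epsilon>0$, we compute a polytope of safe dispatches in polynomial time. It contains every dispatch that stays safe when generator ranges and ramp rates shrink by the factor $1-\epsilon$ and the bounds on demand changes are relaxed by an $\epsilon$-margin in size and timing. Line limits are not perturbed. With at most one slow generator, no margin is needed. Unless P = NP, the running time cannot be polynomial in $1/\epsilon$ or in the number of buses, and the relaxation of the uncertainty set cannot be dropped.**

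## I. INTRODUCTION

Renewable supply is revealed one time slot at a time, while many generators need dozens of slots to cross their operating range. A dispatch that balances the grid now may therefore leave no feasible dispatch later. Zhao, Lin, Aliprantis, Villegas and Chen [1] captured this risk with the *safe dispatch set*. Knowing this set settles both the reliability assessment commitment (RAC) check and real-time dispatch.

The difficulty is to compute it. Theorem 11 of [1] does so for a single bus with one slow and one fast generator. Beyond that case, [1] and its journal version [2] compute a subset by *virtual demand splitting* (VDS), and [3] extends the approach to storage. Other methods secure feasibility through affine policies or other sufficient conditions [4][5][6][7]. To our knowledge, none of these is guaranteed to come arbitrarily close to the true set. We show that VDS can reject a system whose generators are oversized by an arbitrarily large factor.

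In this work, we give a polynomial-time approximation scheme for the multi-generator model of [1] on any DC network with a fixed number of buses (Theorem 3). It certifies only safe dispatches, and it certifies all those that are safe with a prescribed margin $\epsilon$ (Definition 2). The main step replaces an arbitrary fleet by a virtual fleet with polynomially many states. Slow virtual generators change course rarely and pass their tracking errors to faster ones, which makes the state count telescope.

We also extend the exact result of [1] to networks with a fixed number of buses, one slow generator and any number of fast generators (Theorem 5). Theorem 10 shows that three restrictions of the scheme are unavoidable unless P = NP. The exponent of the scheme is large, so the contribution is theoretical, and we report no simulations.

Our study builds on the virtual generators of [1]. A related recent work [8] screens general fleets with a ramp margin that is necessary but not in general sufficient, and gives an optimal greedy rule for upward ramp events without line limits. We also borrow several tools. Solving a safety game on a finite model is standard in symbolic control [9]. Our grouping of generators follows the geometric grouping of Karmarkar and Karp [10], and our summary of past demand resembles exponential histograms [11]. Theorem 5 uses McShane's extension formula [12].

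## II. SYSTEM MODEL

We use the model of [1], with $N_b$ buses, $T\ge2$ slots and rational data.

*Demand and Uncertainty:* The net-demand at bus $b$ is $D_b(s)=m_b(s)+W_b(s)$, where $m_b$ is a given reference profile, such as a forecast or zero. The uncertainty set $\mathcal D$ is defined by

$$l_b(s)\le W_b(s)\le u_b(s),\tag{1}$$

$$-\omega_b^-(s',s)\le W_b(s)-W_b(s')\le\omega_b^+(s',s),\qquad s'<s.\tag{2}$$

Every set given by (1)-(2) of [1] has this form.

*Supply:* Bus $b$ has a set $\mathcal G_b$ of generators, which obey

$$P_g^{\min}\le P_g(s)\le P_g^{\max},\tag{3}$$

$$|P_g(s)-P_g(s-1)|\le R_g.\tag{4}$$

Let $C_g=P_g^{\max}-P_g^{\min}$. We assume $0<R_g\le C_g$, since a ramp rate above $C_g$ has no effect. A generator is *fast* if $R_g=C_g$, and *slow* otherwise.

*Other Constraints:* With bus totals $y_b(s)=\sum_{g\in\mathcal G_b}P_g(s)$, shift factors $S_{\ell,b}$ and line limits $\mathrm{TL}_\ell$, we require

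$$\sum_b y_b(s)=\sum_bD_b(s),\tag{5}$$

$$\Big|\sum_bS_{\ell,b}\big(D_b(s)-y_b(s)\big)\Big|\le \mathrm{TL}_\ell\quad\text{for every line }\ell.\tag{6}$$

### A. Safe Dispatch Sets and Margins

A *history* $D(1{:}t)$ is a prefix of a member of $\mathcal D$. An algorithm is *causal* if its decision at slot $s$ depends only on $D(1{:}s)$. It is *robust* if it meets (3)-(6) on all of $\mathcal D$.

*Definition 1 ([1]):* The *safe dispatch set* $\mathcal F(D(1{:}t))$ consists of the dispatches $\mathbf P(t)$ that satisfy (3), (5) and (6) at slot $t$ and have a *robust continuation*. This is a causal algorithm that starts from $\mathbf P(t)$ and meets (3)-(6) at all later slots, for every member of $\mathcal D$ with the given history.

This set is convex, because continuations can be averaged. Let $\bar\omega_b(k)$ be the largest $|\omega_b^\pm(s',s)|$ with $0<s-s'\le k$.

*Definition 2:* For $0<\epsilon<1$, the *$\epsilon$-stressed system* is obtained by two changes.

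- Generator $g$ gets the range $[P_g^{\min}+\epsilon C_g/2,\ P_g^{\max}-\epsilon C_g/2]$ and the ramp rate $r_g=(1-\epsilon)R_g$.
- In (2), $\omega_b^\pm(s',s)$ is replaced by

$$\max_{1\le s''<s,\ |s''-s'|\le\epsilon(s-s')}\omega_b^\pm(s'',s)\ +\ \epsilon\,\bar\omega_b(s-s').\tag{7}$$

Constraints (1), (5) and (6) are unchanged. The safe dispatch set of this system is denoted $\mathcal F^\epsilon(D(1{:}t))$.

*Remark 1:* Suppose $\omega_b^\pm(s',s)=\omega(s-s')$, with $\omega$ nonnegative, nondecreasing and concave on $[0,\infty)$. Then (7) is at most $(1+2\epsilon)\omega(s-s')$. For irregular bounds, (7) can be a larger change.

### B. A Motivating Example for Multiple Slow Generators

VDS turns each generator into a slow virtual generator with no greater range or ramp rate. It pairs each of these with a fast virtual generator drawn from a pool, whose total width is at most $2\sum_gR_g$ by [1, (25)-(26)]. Pair $g$ serves a fixed schedule plus a fixed fraction $\eta_g$ of the demand, with $\sum_g\eta_g=1$.

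Take one bus, an integer $n$, and $8\le\lambda<n/6$. Let $T=n^3+1$, $m=0$, $D(1)=0$, $|D(s)|\le n^3$ and $\omega(k)=\min\{nk,n^2+k\}$. Generator 1 has range $\pm\lambda n^3$ and ramp rate $\lambda$. Generator 2 has range $\pm\lambda n^2$ and ramp rate $\lambda n$.

The two admissible sequences $\pm\min\{\omega(s-1),n^3\}$ differ by $2n^2$ at slot $n+1$ and by $2n^3$ at slot $T$. VDS therefore needs

$$2n^2\eta_1\le2\lambda n+4\lambda n,\qquad 2n^3\eta_2\le2\lambda n^2+4\lambda n.$$

Thus $\eta_1+\eta_2\le6\lambda/n<1$, and the VDS set is empty.

Yet $\mathcal F^{1/2}(D(1))\ne\emptyset$. By Remark 1, the stressed demand varies by at most $2\omega$. Start both generators at $0$, and move $P_1$ as close to $D$ as a step of at most $2$ allows. Suppose $D(s)>P_1(s)$, and let $s'$ be the last earlier slot with $D(s')\le P_1(s')$. Then $P_1$ has risen by $2$ in every slot since, so

$$D(s)-P_1(s)\le2\omega(s-s')-2(s-s')\le2n^2.$$

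By symmetry, $P_2=D-P_1$ stays within $\pm2n^2$. It moves by at most $2n+2$ per slot. Hence $\lambda=8$ already suffices, while VDS needs $\lambda\ge n/6$.

## III. NEARLY MAXIMALLY ROBUST ALGORITHM

Our main result is the following.

*Theorem 3:* Fix $N_b$. Given any system (1)-(6), a history $D(1{:}t)$ and a rational $\epsilon\in(0,1)$, one can compute a system of linear inequalities whose projection onto $\mathbf P(t)$ is a polytope $\widehat{\mathcal F}(D(1{:}t))$ with

$$\mathcal F^\epsilon(D(1{:}t))\ \subseteq\ \widehat{\mathcal F}(D(1{:}t))\ \subseteq\ \mathcal F(D(1{:}t)).\tag{8}$$

The running time is

$$(T/\epsilon)^{O(\epsilon^{-2}\log(2/\epsilon))}\cdot\operatorname{poly}(\text{input size}),$$

where the implied constants depend only on $N_b$. For each rational point of $\widehat{\mathcal F}$, a robust continuation can be executed within the same time bound per slot.

*Proof:* See Section IV-B. ■

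With linear generation costs, the theorem yields the following analogue of the VDS-ED algorithm of [1].

**Algorithm 1:**

1. At slot 1, choose a cheapest point of $\widehat{\mathcal F}(D(1))$ and store its robust continuation.
2. At slot $t>1$, choose a cheapest point of $\widehat{\mathcal F}(D(1{:}t))$ that satisfies (4), and store its continuation in place of the old one. If there is no such point, follow the stored continuation.

*Corollary 4:* If the $\epsilon$-stressed system has a causal robust algorithm, then Algorithm 1 is robust for the original system. At each slot, its cost is at most that of every point of $\mathcal F^\epsilon$ reachable from its previous dispatch.

*Proof:* By (8), Step 1 succeeds for every possible $D(1)$. From then on, a robust continuation of the current dispatch is always stored. The cost claim follows from the first inclusion in (8). ■

## IV. POLYNOMIAL-TIME ALGORITHMS

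Throughout this section, $N_b$ and $D(1{:}t)$ are fixed. We begin with the case that needs no margin.

### A. One Slow Generator + Multiple Fast Generators

*Theorem 5:* Fix $N_b$, and suppose that at most one generator is slow. Then an exact description of $\mathcal F(D(1{:}t))$ by linear constraints can be computed in polynomial time. This remains true if all generation limits vary with time, the fast generators have no ramp limits, and the slow generator has time-varying up and down ramp rates.

*Proof:* See Appendix A. ■

One bus with one fast generator is the setting of [1, Theorem 11].

### B. Multiple Slow Generators

Let $\delta=1/\lceil30/\epsilon\rceil$, and let $K$ be the least integer with $(1+\delta)^K\ge1/\delta$. The *speed* of a sequence is its largest absolute change in one slot.

In parts 1) and 2) we consider a single bus and number the slots $t,\dots,T$ as $k=0,1,\dots$. We write $r=\sum_gr_g$ for the total stressed ramp rate at that bus.

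*1) Creating Virtual Fleets:* Put

$$a_j=\frac{\delta^2r}{T}(1+\delta)^{j-1}\quad(j\ge0),\qquad \rho_j=a_{j+1}-a_j=\delta a_j.$$

A *chain* is either empty or a list $3T\ge\tau_1\ge\dots\ge\tau_n\ge1$ of powers of $1+\delta$, with $a_n<r$. We set $\tau_j=1$ for $j>n$, and $L_j=\lfloor\tau_{j+K}\rfloor$. A *virtual fleet* $V$ consists of one chain for each $\theta\in\{0,\delta,\dots,1\}$.

Member $j\le n$ of chain $\theta$ is a virtual generator with output $\rho_jz_j(k)$, subject to three rules:

- $z_j(0)=0$, and $z_j$ has speed at most $1+4\delta$.
- $z_j(k)\in\tau_jI_\theta$, where $I_\theta=[-\theta-4\delta,\ 1-\theta+4\delta]$.
- $z_j$ takes values in $\delta L_j\mathbb Z$ at multiples of $L_j$, and is linear in between.

Its *state* at slot $k$ is the pair of its values at $\lfloor k/L_j\rfloor L_j$ and $\lceil k/L_j\rceil L_j$. Together with $k$, the state determines the output and the permitted next states. The state of $V$ lists the states of all its members. A *run* is a permitted sequence of states of $V$, and $Z(k)$ denotes its total output.

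*Lemma 6:* The number of virtual fleets, and the number of states of each, are at most $(T/\delta)^{O(\delta^{-2}\log(1/\delta))}$.

*Proof:* The condition $a_n<r$ gives $n=O(\delta^{-1}\log(T/\delta))$. There are $O(\delta^{-1}\log T)$ permitted powers of $1+\delta$. Since chains are nonincreasing lists, there are $(T/\delta)^{O(1/\delta)}$ of them.

We have $|I_\theta|\le2$ and $L_j\ge\tau_{j+K}/2$, so member $j$ has at most $5\tau_j/(\delta\tau_{j+K})$ grid values. The number of states of a chain is therefore at most

$$\prod_{j=1}^n\Big(\frac{5\tau_j}{\delta\tau_{j+K}}\Big)^2=\Big(\frac5\delta\Big)^{2n}\prod_{j=1}^K\tau_j^2\le\Big(\frac5\delta\Big)^{2n}(3T)^{2K}.$$

Finally, $K=O(\delta^{-1}\log(1/\delta))$, and a fleet has $1+1/\delta$ chains. ■

*2) Hosting a Virtual Fleet:* Let $v$ range over the members of all chains of $V$. A dispatch $(P_g)$ *hosts* $V$ if there are weights $w_{gv}\ge0$ with $\sum_gw_{gv}=\rho_v$ such that, for every $g$,

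$$(1+4\delta)\sum_vw_{gv}+8\delta r_g\le R_g,\tag{9}$$

$$\sum_vw_{gv}\tau_v(\theta_v+4\delta)+4\delta r_g\le P_g-P_g^{\min},\tag{10}$$

$$\sum_vw_{gv}\tau_v(1-\theta_v+4\delta)+4\delta r_g\le P_g^{\max}-P_g.\tag{11}$$

These constraints are linear in $P$ and $w$. A *correction* is a sequence $f$ with $f(0)=0$ and $|f(k)|\le4\delta r$. A bus without generators has only the empty fleet and the zero correction.

*Lemma 7:* (Sufficiency) If $(P_g)$ hosts $V$, then the generators can start from $(P_g)$ and causally produce $\sum_gP_g+Z(k)+f(k)$ within (3)-(4), for every run and every correction.

*Proof:* Set $P_g(k)=P_g+\sum_vw_{gv}z_v(k)+(r_g/r)f(k)$. Then (9) gives (4), and (10)-(11) give (3). ■

The next lemma is the key step. It shows that virtual fleets lose no more than the margin $\epsilon$, however many generators there are.

*Lemma 8:* (Necessity up to the margin) Every dispatch $(P_g)$ within the stressed ranges hosts a virtual fleet with the following property. Any trajectory $(P_g(k))$ of the stressed generators that starts at $(P_g)$ can be mapped causally to a run and a correction such that

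$$\sum_gP_g(k)=\sum_gP_g+Z(k)+f(k).$$

*Proof:* See Appendix B. ■

*3) Summarizing the Demand History:* Constraint (2) links each slot to all earlier ones. Under the margin (7), however, old demand need only be remembered coarsely.

*Lemma 9:* For each bus, one can build a graph with layers $t,\dots,T$, a single root, and $(T/\delta)^{O(\delta^{-1}\log(1/\delta))}$ vertices, in time polynomial in this bound and the input size. Each vertex is labelled with a value of $W_b$ and lies on a *full path* from the root to layer $T$. A path from the root is determined by its labels. Moreover:

(a) Every full path continues the history within the stressed uncertainty set of the bus.

(b) Every continuation $W_b$ allowed by (1)-(2) equals $\int_0^1W_b^U\,dU$, where each $W_b^U$ labels a full path. The value $W_b^U(s)$ depends only on $s$, $W_b(s)$ and $U$, and has at most one jump as a function of $U$.

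*Proof:* See Appendix C. ■

*4) Deriving $\widehat{\mathcal F}(D(1{:}t))$:* Fix a tuple $\mathbf V=(V_b)$ of virtual fleets and a vector $y\in\mathbb R^{N_b}$ of bus totals at slot $t$. A *position* at slot $s$ consists of a layer-$s$ vertex of each demand graph and a state of each $V_b$.

A position is *admissible* if there are correction values $f_b$ such that the totals $y_b+Z_b+f_b$ and the labelled demands satisfy (5)-(6). At $s=t$ the corrections must be zero.

A position at slot $T$ is *winning* if it is admissible. An earlier position is winning if it is admissible and, for every choice of successor vertices, some permitted next states give a winning position. We say that $(\mathbf V,y)$ *wins* if the initial position is winning.

Let $\mathcal Q$ be the set of dispatches $\mathbf P$ that host some $\mathbf V$, bus by bus, such that $(\mathbf V,y(\mathbf P))$ wins. Define

$$\widehat{\mathcal F}(D(1{:}t))=\operatorname{conv}\mathcal Q.$$

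*Proof of Theorem 3:* We first show $\widehat{\mathcal F}\subseteq\mathcal F$. Let $\mathbf P\in\mathcal Q$. By staying in winning positions and applying Lemma 7, we obtain a causal algorithm that starts at $\mathbf P$ and serves every tuple of full paths.

For the actual demand, run this algorithm on $(W_b^U)_b$ for each $U$, and dispatch the average over $U$. By Lemma 9(b), this rule is causal. It satisfies (3)-(6), because these constraints are jointly linear in dispatch and demand. The average has at most $N_bT+1$ distinct terms. Thus $\mathcal Q\subseteq\mathcal F$, and the inclusion follows by convexity.

We then show $\mathcal F^\epsilon\subseteq\mathcal Q$. Let $\mathbf P\in\mathcal F^\epsilon$, let $\pi$ be its robust continuation in the stressed system, and take $\mathbf V$ from Lemma 8. By Lemma 9(a), $\pi$ serves every tuple of full paths. Lemma 8 converts its decisions causally into runs and corrections with the same bus totals.

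Every position reached in this way is admissible. Before slot $T$, it also has a reached successor for every choice of successor vertices. By backward induction, all reached positions are winning. Hence $\mathbf P\in\mathcal Q$.

It remains to compute $\widehat{\mathcal F}$. Fix $\mathbf V$. For each position, the vectors $y$ that make it admissible form a closed polyhedron. Since $N_b$ is fixed, Fourier–Motzkin elimination of the $f_b$ gives its inequalities in polynomial time.

In a fixed dimension $d$, any $H$ hyperplanes divide space into $O(H^d)$ relatively open faces, which can be listed in polynomial time [13]. Apply this to all the inequalities above. The set of admissible positions is constant on each face, so one backward induction decides the whole face. If a face wins, so does its closure, because admissible positions remain admissible there.

Thus $\mathcal Q$ is the projection of a union of explicit polytopes in $(\mathbf P,w)$, one for each $\mathbf V$ and each winning face. By Lemmas 6 and 9, they can be listed within the stated time. The convex hull of nonempty polytopes $\{x:A_ix\le c_i\}$ is [14]

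$$\Big\{\sum_ix_i:\ A_ix_i\le\lambda_ic_i,\ \lambda_i\ge0,\ \sum_i\lambda_i=1\Big\}.$$

This is the required linear system. To continue from a point of $\widehat{\mathcal F}$, solve the system to write that point as a convex combination of points of $\mathcal Q$, and average their continuations. ■

## V. LIMITS OF POLYNOMIAL-TIME ALGORITHMS

*Theorem 10:* Unless P = NP, a linear system with property (8) cannot be computed:

(a) in time polynomial in the input size and $1/\epsilon$, even for one bus and two slow generators;

(b) in polynomial time for some absolute constant $\epsilon>0$, if Definition 2 is changed to leave $\mathcal D$ intact, even for one bus and two slow generators;

(c) in polynomial time when $N_b$ is part of the input, even for $T=2$ and $\epsilon=1/2$.

*Proof:* See Appendix D. ■

In particular, Theorem 5 does not extend to two slow generators unless P = NP.

## VI. CONCLUSION

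For a fixed number of buses and any fixed margin in the sense of Definition 2, the safe dispatch sets of an arbitrary time-invariant fleet can be approximated in polynomial time. Exact computation is polynomial with one slow generator, and is not with two unless P = NP. It remains open whether the exponent of $T$ can be made independent of $\epsilon$, and whether Theorem 3 extends to time-varying generator limits.

## REFERENCES

[1] S. Zhao, X. Lin, D. Aliprantis, H. N. Villegas, and M. Chen, "Online multi-stage decisions for robust power-grid operations under high renewable uncertainty," in *IEEE INFOCOM*, 2016. Numbering follows the extended version.

[2] S. Zhao, Y. Zou, X. Lin, D. Aliprantis, H. N. Villegas Pico, M. Chen, and A. Castillo, "Leveraging generators with complementary capabilities for robust multi-stage power grid operations," *IEEE Trans. Control of Network Systems*, 2020.

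[3] Y. Zou, X. Lin, D. Aliprantis, and M. Chen, "Robust multi-stage power grid operations with energy storage," in *IEEE INFOCOM*, 2018.

[4] Á. Lorca, X. A. Sun, E. Litvinov, and T. Zheng, "Multistage adaptive robust optimization for the unit commitment problem," *Operations Research*, 2016.

[5] Q. Zhai, X. Li, X. Lei, and X. Guan, "Transmission constrained UC with wind power: An all-scenario-feasible MILP formulation with strong nonanticipativity," *IEEE Trans. Power Systems*, 2017.

[6] N. Christianson, L. Werner, A. Wierman, and S. Low, "Dispatch-aware planning for feasible power system operation," *Electric Power Systems Research*, 2022.

[7] A. Looney, Q. Zhang, and L. Xie, "Locational marginal pricing for adaptive robust look-ahead dispatch with causal affine recourse," arXiv:2609.05156, 2026.

[8] Q. Zhang, A. Looney, C. Tian, X. A. Sun, and L. Xie, "Duration-aware ramp adequacy screening," arXiv:2609.40013, 2026.

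[9] P. Tabuada, *Verification and Control of Hybrid Systems: A Symbolic Approach*. Springer, 2009.

[10] N. Karmarkar and R. M. Karp, "An efficient approximation scheme for the one-dimensional bin-packing problem," in *IEEE FOCS*, 1982.

[11] M. Datar, A. Gionis, P. Indyk, and R. Motwani, "Maintaining stream statistics over sliding windows," *SIAM J. Computing*, 2002.

[12] E. J. McShane, "Extension of range of functions," *Bull. Amer. Math. Soc.*, 1934.

[13] H. Edelsbrunner, J. O'Rourke, and R. Seidel, "Constructing arrangements of lines and hyperplanes with applications," *SIAM J. Computing*, 1986.

[14] E. Balas, "Disjunctive programming: Properties of the convex hull of feasible points," *Discrete Applied Mathematics*, 1998.

[15] J. Håstad, "Some optimal inapproximability results," *J. ACM*, 2001.

## APPENDIX A
## PROOF OF THEOREM 5

Let $x$ be the output of the slow generator, or of any one generator if all are fast. Let $R^{\rm up}(s),R^{\rm down}(s)\ge0$ be its ramp rates from slot $s$ to slot $s+1$. The histories extending $D(1{:}t)$ form a tree with root $o$.

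For each slot $s$, eliminate the $N_b$ bus totals of the other generators from (3), (5) and (6). This leaves polynomially many linear inequalities in $x$ and $D(s)$. Those without $x$ must hold at every node, which is checked by linear programs over $\mathcal D$. The others read $\mathrm{lo}(v)\le x\le\mathrm{hi}(v)$ at node $v$. Here $\mathrm{lo}$ is a maximum, and $\mathrm{hi}$ a minimum, of affine functions of the current demand.

For nodes $v,w$ at slots $t_1,t_2$, with last common ancestor at slot $t_0$, let

$$d(v,w)=\sum_{s=t_0}^{t_1-1}R^{\rm down}(s)+\sum_{s=t_0}^{t_2-1}R^{\rm up}(s).$$

This is a directed path length in the tree, so it obeys the triangle inequality. A function $x(\cdot)$ on the nodes meets the ramp limits exactly when $x(w)-x(v)\le d(v,w)$ for all $v,w$. A robust continuation from the level $x_0$ therefore requires, for all $v,w$,

$$\mathrm{lo}(w)\le\mathrm{hi}(v)+d(v,w),\qquad \mathrm{lo}(w)-d(o,w)\le x_0\le\mathrm{hi}(v)+d(v,o).\tag{12}$$

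Conversely, suppose (12) holds, and set

$$x(w)=\min\Big\{x_0+d(o,w),\ \inf_v\big[\mathrm{hi}(v)+d(v,w)\big]\Big\}.$$

The triangle inequality gives the ramp limits. Taking $v=w$ gives $x(w)\le\mathrm{hi}(w)$. Condition (12) gives $x(w)\ge\mathrm{lo}(w)$ and $x(o)=x_0$.

To evaluate (12), fix $t_0,t_1,t_2$ and one affine piece of each bound. The worst case is then a linear program over two continuations of the history that agree up to $t_0$. Pairs that agree for longer only add weaker inequalities. Hence polynomially many linear programs either show that $\mathcal F=\emptyset$ or give the interval of safe levels $x_0$. This interval, together with (3), (5) and (6) at slot $t$, describes $\mathcal F$. ■

## APPENDIX B
## PROOF OF LEMMA 8

We construct $V$, check that it is hosted, and then construct the run.

### A. The Virtual Fleet

Let

$$\alpha_g=\min\Big\{T,\frac{P_g-P_g^{\min}-\epsilon C_g/2}{r_g}\Big\},\qquad\beta_g=\min\Big\{T,\frac{P_g^{\max}-P_g-\epsilon C_g/2}{r_g}\Big\},$$

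and $\sigma_g=\alpha_g+\beta_g$. Since $R_g\le C_g$, we have $1\le\sigma_g\le2T$. Also, $r_g\sigma_g\le C_g$. Assign $g$ to the class $\theta=\delta\lfloor\alpha_g/(\delta\sigma_g)\rfloor$, so that

$$\theta\sigma_g\le\alpha_g\le(\theta+\delta)\sigma_g,\qquad\beta_g\le(1-\theta)\sigma_g\le\beta_g+\delta\sigma_g.\tag{13}$$

Fix a class $\theta$, and let $A\le r$ be the sum of its rates $r_g$. Partition $[0,A)$ into consecutive half-open intervals $J_g$ of length $r_g$, in nonincreasing order of $\sigma_g$.

Let $n$ be the number of indices $j\ge1$ with $a_j<A$. For $1\le j\le n$, take the generator with $a_j\in J_g$, and let $\tau_j$ be its $\sigma_g$ rounded up to a power of $1+\delta$. This defines chain $\theta$.

### B. Hosting

For $g$ in class $\theta$ and member $j$ of chain $\theta$, set

$$w_{gj}=(1+\delta)\,\big|J_g\cap[a_{j-1},a_j)\big|.$$

All other weights are zero. Then $\sum_gw_{gj}=\rho_j$ and $\sum_jw_{gj}\le(1+\delta)r_g$. If $w_{gj}>0$, the ordering gives $\tau_j\le(1+\delta)\sigma_g$.

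Recall that $\delta\le\epsilon/30$. The left side of (9) is at most

$$[(1+4\delta)(1+\delta)+8\delta]r_g\le(1+14\delta)(1-\epsilon)R_g\le R_g.$$

By (13) and $\sigma_g\ge1$, the left side of (11) is at most

$$r_g\big[(1+\delta)^2(\beta_g+5\delta\sigma_g)+4\delta\sigma_g\big]\le r_g\beta_g+13\delta C_g\le P_g^{\max}-P_g.$$

The same calculation with $\alpha_g$ gives (10).

### C. The Run

Let $x_g(k)=(P_g(k)-P_g)/r_g$. This sequence starts at $0$, has speed at most $1$, and lies in $[-\alpha_g,\beta_g]$. Within class $\theta$, define

$$\bar x_j=\frac1{\rho_j}\sum_g\big|J_g\cap[a_j,a_{j+1})\big|\,x_g,\qquad1\le j\le n.$$

The coefficients sum to at most $1$, and every contributing generator has $\sigma_g\le\tau_j$. So $\bar x_j$ has speed at most $1$, and by (13) it lies in $\tau_j[-\theta-\delta,1-\theta]$. Only the interval $[0,a_1)$ is left out, and $|x_g|\le T$. Hence

$$\Big|\sum_{g\text{ in class }\theta}r_gx_g-\sum_j\rho_j\bar x_j\Big|\le a_1T=\delta^2r.\tag{14}$$

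For $j=1,\dots,n$ in turn, we define a target $\xi_j$, a trajectory $z_j$ and an error $e_j=\xi_j-z_j$. The target is

$$\xi_j=\bar x_j+\frac{\rho_{j-K}}{\rho_j}\,e_{j-K},\tag{15}$$

where the last term is absent for $j\le K$. We prove by induction that

$$\xi_j(0)=0,\qquad\xi_j\text{ has speed at most }1+3\delta,\qquad\xi_j(k)\in\tau_jI_\theta.\tag{16}$$

This holds for $j\le K$. Let $[\cdot]$ denote rounding toward zero to $\delta L_j\mathbb Z$. Such rounding keeps values in $\tau_jI_\theta$, and it increases the distance between two values by at most $\delta L_j$.

*Case 1: $j\le n-K$.* Set $z_j(0)=0$ and $z_j(iL_j)=[\xi_j((i-1)L_j)]$ for $i\ge1$, and interpolate linearly. The state at slot $k$ uses $\xi_j$ only up to slot $k$. By (16), $z_j$ has speed at most $1+4\delta$.

The value $z_j(k)$ is a convex combination of rounded values of $\xi_j$ that are at most $2L_j$ slots old. Therefore

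$$|e_j|\le(2+7\delta)L_j\le3\tau_{j+K}.$$

Also $e_j(0)=0$, and $e_j$ has speed at most $2+7\delta\le3$. Since $\rho_j/\rho_{j+K}\le\delta$, (15) gives (16) for $j+K$.

*Case 2: $j>n-K$.* Here $L_j=1$. Set $z_j(k)=[\xi_j(k)]$. This has speed at most $1+4\delta$, and $|e_j|\le\delta$.

In both cases $z_j$ obeys the three rules of Section IV-B1, so we have a causal run. Multiply (15) by $\rho_j$ and sum over $j$. The errors of Case 1 cancel, leaving

$$\Big|\sum_j\rho_j\bar x_j-\sum_j\rho_jz_j\Big|=\Big|\sum_{j>n-K}\rho_je_j\Big|\le\delta\sum_j\rho_j\le2\delta A.\tag{17}$$

Finally, let $f=\sum_gr_gx_g-Z$, with the sum taken over all generators at the bus. Then $f(0)=0$. Adding (14) and (17) over the $1+1/\delta$ classes gives $|f|\le4\delta r$. ■

## APPENDIX C
## PROOF OF LEMMA 9

We drop the bus index. If $\bar\omega(1)=0$, then $W$ is constant and one path suffices. Otherwise, let $h_i=\delta\bar\omega(2^i)>0$ for $0\le i\le\log_2T$.

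*Labels:* For $s>t$, let $[l'(s),u'(s)]$ be the set of values that satisfy (1), satisfy (2) against every slot of the history, and lie within $T\bar\omega(1)$ of $W(t)$. Every continuation in $\mathcal D$ takes its values in these intervals. The possible labels at slot $s$ are the two endpoints and the multiples of $h_0$ between them. There are $O(T/\delta)$ of them. The root has label $W(t)$.

*Vertices:* For each level $i$, cut the slots $t,t+1,\dots$ into consecutive blocks of length $2^i$. A vertex in layer $s$ records its label. It also stores every level-$i$ block that meets $[s+1-2^{i+1}/\delta,\ s]$.

For a stored block, let $I$ be its part up to slot $s$. The vertex records two numbers: the least label on $I$ rounded up to $h_i\mathbb Z$, denoted $\mu_I^-$, and the greatest label on $I$ rounded down to $h_i\mathbb Z$, denoted $\mu_I^+$. A vertex and the next label determine the next vertex.

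*Edges:* A label $w$ is allowed at slot $s+1$ if, for every stored $I$,

$$w-\mu_I^-\le\max_{s''\in I}\omega^+(s'',s+1)+2h_0,\qquad\mu_I^+-w\le\max_{s''\in I}\omega^-(s'',s+1)+2h_0.\tag{18}$$

Generate the graph forward from the root. Then delete the vertices that cannot reach layer $T$.

*Proof of (b):* Write $W(s)=pw'+(1-p)w''$, where $w'$ and $w''$ are the nearest possible labels above and below. Set $W^U(s)=w'$ if $U<p$, and $W^U(s)=w''$ otherwise. The average is $W(s)$. Since $|W^U-W|\le h_0$, the sequence $W^U$ violates (2) by at most $2h_0$. The directions of rounding in $\mu_I^\pm$ then give (18).

*Proof of (a):* The intervals $[l',u']$ enforce (1) and all constraints that involve the history. Take $t\le s'<s$, let $k=s-s'$, and choose $i$ with $2^i\le\max\{1,\delta k\}<2^{i+1}$. The level-$i$ block containing $s'$ is stored at slot $s-1$. Its slots are within $2^i-1\le\delta k$ of $s'$. By (18),

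$$W(s)-W(s')\le\max_{s''\in I}\omega^+(s'',s)+2h_0+h_i\le\max_{s''\in I}\omega^+(s'',s)+3\delta\bar\omega(k).\tag{19}$$

This is at most (7). The downward bound is symmetric.

*Size:* Inequality (19) and its downward version hold on every generated path, before deletion. Since $2^i\le k$ there, they give $|W(s)-W(s')|\le2\bar\omega(2k-1)$.

Now fix any level $i$. A hop of at most $\lceil2^{i-1}\rceil$ slots changes the label by at most $2\bar\omega(2^i)$. Every slot of a stored level-$i$ block is $O(1/\delta)$ such hops from the current slot. So, given the current label, each recorded number has $O(\delta^{-2})$ possible values. A vertex records $O(\delta^{-1}\log T)$ numbers, and the stated bound follows. ■

## APPENDIX D
## PROOF OF THEOREM 10

A linear system with property (8) distinguishes $\mathcal F=\emptyset$ from $\mathcal F^\epsilon\ne\emptyset$, by linear programming. We show that this distinction is NP-hard in each setting.

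By [15], there is a rational constant $\gamma\in(0,1)$ with the following property. Given a graph with $M$ edges and an integer $\kappa$, it is NP-hard to distinguish maximum cut at least $\kappa$ from maximum cut at most $(1-\gamma)\kappa$. We may assume $M/2\le\kappa\le M$. For vertex values $x_u\in[0,1]$, let $\mathrm{cut}(x)=\sum_{uv}|x_u-x_v|$, summed over the edges. By convexity, its largest value is the maximum cut.

### A. Parts (a) and (b)

Slot 1 is unmarked, and $m(1)=0$. It is followed by $\lceil1000/\gamma\rceil$ identical *rounds* of $6M$ slots. For each of the two orientations $(u,v)$ of each edge, a round contains three consecutive slots: one marked $u$, one marked $v$, and one unmarked. In these slots, $m$ increases by $\mu$, $0$ and $\mu$, where

$$\mu=6-\frac{(1-\gamma/2)\kappa}{4M}\in[5,6].$$

We require $W=0$ at unmarked slots and $W\in[0,1]$ at marked slots. We set $\omega^\pm=0$ between slots with the same mark, and $\omega^\pm=1$ otherwise. Thus members of $\mathcal D$ correspond to vectors $x$. Both generators have ramp rate $4$. Their ranges are $[-8T,8T]$ and $[-100M,100M]$.

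Let $\Delta$ denote a one-slot change of demand, so that $-1\le\Delta\le7$, and let $\Delta^+=\max\{\Delta,0\}$. The three changes for $(u,v)$ are $\mu+x_u$, $x_v-x_u$ and $\mu-x_v$. Their positive parts sum to $2\mu+(x_u-x_v)^+$. Therefore

$$\sum_{\text{round}}(\Delta^+-4)=\mathrm{cut}(x)-(1-\gamma/2)\kappa.\tag{20}$$

Suppose that some $x$ has $\mathrm{cut}(x)\ge\kappa$. The ramp limits force $P_2$ to change by at least $\max\{-4,\Delta-4\}=\Delta^+-4$ in each slot. By (20), it rises by at least $\gamma M/4$ per round, and by at least $250M$ in total. Hence $\mathcal F(D(1))=\emptyset$.

Suppose instead that the maximum cut is at most $(1-\gamma)\kappa$. Take $\epsilon=\gamma/144$ for part (b), and $\epsilon=\min\{\gamma/144,1/T\}$ for part (a). In the latter case, (7) only adds $\epsilon$ to each bound. In both cases, every stressed sequence is within $\epsilon$ of a member of $\mathcal D$ at every slot.

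With the stressed ramp rate $\tilde R=4(1-\epsilon)$, (20) gives

$$\sum_{\text{round}}(\Delta^+-\tilde R)\le-\gamma M/4+36M\epsilon\le0.$$

Start both generators at $0$. In each slot, replace $P_2$ by $\max\{0,P_2+\Delta^+-\tilde R\}$, and set $P_1=D-P_2$.

The change in $P_2$ lies between $\Delta^+-\tilde R$ and $(\Delta-\tilde R)^+$. Since $\tilde R\ge3.5$, both generators move by at most $\tilde R$, and so $|P_1|\le4T$. Also, $P_2$ is a sum of terms $\Delta^+-\tilde R\le4$ over consecutive slots. Full rounds contribute at most $0$, and at most two rounds are partial. Thus $0\le P_2\le48M$, and the stressed system is safe.

### B. Part (c)

We describe the network through its phase angles $\phi$. The flow on a line is its susceptance times the angle difference.

The buses are a reference bus $0$ with $\phi_0=0$, a bus $u$ for each vertex, buses $e^+,e^-$ for each edge, and two buses $c^+,c^-$. Generators sit at $0$ and at each $e^\pm$.

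All demands are zero at slot 1. At slot 2, bus $u$ injects an uncertain amount $x_u\in[0,1]$. Bus $c^+$ consumes $q$ and bus $c^-$ injects $q$, where $2q=2M-\kappa+1/2$. This uncertainty set is specified by (1) alone, so stressing does not change it. The lines are as follows:

- Lines $u$–$0$ and $e^\pm$–$c^\pm$ have susceptance $1$ and large limits.
- For $e=uv$, each of $e^\pm$ is joined to $u$ and to $v$ by a *weak* line, with susceptance and limit $\nu=1/(20M^2)$.
- Line $c^+$–$c^-$ has susceptance $1$ and limit $1/(4(M+2))$.

The dispatches used below have angles bounded by an absolute constant. So the large limits and the generator parameters can be chosen polynomially bounded and never binding, even after stressing. The generators can then set the angles $\phi_{e^\pm}$, which determine all the other angles.

Let $X=\sum_e(\phi_{e^+}-\phi_{e^-})$. Subtracting the balance equations at $c^\pm$ gives

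$$X=2q+(M+2)(\phi_{c^+}-\phi_{c^-}).$$

So the last line limit says $|X-2q|\le1/4$. The weak lines say $|\phi_{e^\pm}-\phi_u|\le1$. Balance at $u$ reads

$$\phi_u-x_u=\nu\sum(\phi_{e^\pm}-\phi_u),\tag{21}$$

where the sum is over the at most $2M$ weak lines at $u$. Put $\zeta=2M\nu=1/(10M)$.

Suppose $\mathrm{cut}(x)\ge\kappa$. Any feasible dispatch has $|\phi_u-x_u|\le\zeta$ by (21), and so

$$X\le\sum_{uv}\big(2-|\phi_u-\phi_v|\big)\le2M-\kappa+\tfrac15<2q-\tfrac14.$$

This violates the last line limit. Hence $\mathcal F(D(1))=\emptyset$.

Suppose instead that the maximum cut is at most $\kappa-1$. Given $x$, choose

$$\phi_{e^\pm}=\frac{x_u+x_v}2\pm\lambda\Big(1-\zeta-\frac{|x_u-x_v|}2\Big),\qquad\lambda\in[0,1].$$

As $\lambda$ grows, $X$ runs from $0$ to at least $2M-\kappa+4/5$, so some $\lambda$ gives $X=2q$. We have $|\phi_{e^\pm}-x_u|\le1-\zeta$, and solving (21) for $\phi_u$ gives $|\phi_u-x_u|\le\zeta$. So the weak lines are also within their limits, and $\mathcal F^{1/2}(D(1))\ne\emptyset$. ■
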